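# Hiding the Constraint Matrix: Optimal Pure Differential Privacy for the Graph-Guided Fused Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—Private ADMM algorithms for the graph-guided fused Lasso protect the training records but treat the constraint matrix, which encodes the graph, as public. We ask what it costs to hide the graph, and determine the cost up to universal constants. Consider $d$ variables, a penalty weight $\lambda$ and an arbitrary $\mu$-strongly convex loss. We give a polynomial-time algorithm with pure $\epsilon$-differential privacy for edges and excess objective $O(\lambda^2d/(\mu\epsilon^2))$, however many edges there are. The generic bound is larger by a factor of $d$. The algorithm tilts the objective by Laplace noise and draws one sample from the tilted Gibbs distribution. Neither step is purely private by itself. A second algorithm attains a smaller error on sparse graphs. We prove matching lower bounds at every edge density, for both strongly convex and general convex losses. On dense graphs, approximate privacy does not improve the rate.**

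***Index Terms*—Graph-guided fused Lasso, edge differential privacy, objective perturbation, Gibbs sampling, minimax rates.**

## I. Introduction

The graph-guided fused Lasso [2] encourages related features to have equal coefficients. It is usually written as the equality constrained problem

$$\min_{x\in\mathcal X,\;y}\ \big\{f(x)+\lambda\|y\|_1,\ \text{ s.t. } Ax=y\big\},\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ and $A$ has one row for each edge of a graph on the features. Liu *et al.* [1] solve such problems with differential privacy (DP) by the stochastic alternating direction method of multipliers (ADMM). They perturb the gradient of $f$ and leave the updates of $y$ and of the multiplier free of noise. Their privacy theorems therefore hold for a fixed, public $A$.

The graph need not be public. In the experiments of [1] it comes from sparse inverse covariance selection, so it is a statistic of data. In other applications it is a network of contacts. The solution of (1) can expose this graph, because adjacent coefficients tend to be exactly equal.

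### A. Motivations and Our Contributions

We study the following question: *how accurately can Problem (1) be solved when the rows of $A$ are the secret?*

One can treat each edge as a record and apply a generic method. Under pure DP this costs $\lambda^2d^2/(\mu\epsilon^2)$ in the strongly convex case [3], [5]. An edge touches only two coordinates, which suggests that one factor of $d$ is unnecessary. There are two obstacles to removing it. A non-separable loss spreads the effect of one edge over all coordinates. Also, the penalty is not differentiable at fused solutions, so the usual analysis of objective perturbation fails.

Our contributions are as follows.

- We show that Gibbs sampling after a Laplace tilt is purely private at a temperature where Gibbs sampling alone gives only approximate privacy.
- The resulting algorithm, DP-LTS, has excess objective at most $200\lambda^2d/(\mu\epsilon^2)$ for strongly convex (SC) losses. For general convex (GC) losses with solution radius $D$, the bound is $20\lambda D\sqrt d/\epsilon$. No smoothness or separability is needed.
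- For graphs with $m<d/\epsilon$ edges we give a second algorithm, DP-RLTS, which samples on a reduced public domain.
- We prove matching lower bounds for all $m$. To our knowledge, the optimal rates for this problem were not known.

**TABLE I.** Excess objective in the SC case, in units of $\lambda^2/\mu$ and up to constants. The GC bound is $\lambda D$ times the square root of the entry. The first three rows apply known methods with edges as records.

| Method | Privacy | Bound |
|---|---|---|
| Localized exponential mechanism [3], [5] | $\epsilon$ | $d^2/\epsilon^2$ |
| Smoothing and objective perturbation [6]–[8] | $\epsilon$ | $d/\epsilon^2+m/\epsilon$ |
| Gibbs sampling [4] | $(\epsilon,\delta)$ | $d\log(1/\delta)/\epsilon^2$ |
| **DP-LTS**, any $m$ | $\epsilon$ | $d/\epsilon^2$, optimal for $\epsilon m\ge d$ |
| **DP-RLTS**, $\log(ed)\le\epsilon m<d$ | $\epsilon$ | $(m/\epsilon)\log\frac{ed}{\epsilon m}$, optimal |

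## II. Preliminaries and Related Work

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_i$ for the coordinate vectors. Our upper bounds apply to every objective of the form

$$F_w(x)=f(x)+\lambda\sum_j w_j\,\phi_j(\langle a_j,x\rangle),\qquad x\in\mathcal X.\tag{2}$$

Here $\mathcal X$ is closed and convex, $f$ is convex and continuous on $\mathcal X$, $\|a_j\|_1\le2$, and each $\phi_j:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz. All of these are public. The finitely supported weight vector $w\ge0$ is private.

Problem (1) is the case where $\phi_j=|\cdot|$ and $a_j$ ranges over the vectors $\mathbf e_i-\mathbf e_{i'}$. Signed edges are also covered. The identity block that [1] appends to $A$ is public and can be absorbed into $f$.

In the SC case, $f$ is $\mu$-strongly convex. In the GC case, $F_w$ has a minimizer within distance $D$ of a public point $x_0$. The *excess objective* of an output $\hat x\in\mathcal X$ is $\mathbb E F_w(\hat x)-\min F_w$. Only $\hat x$ is released. The holder of $A$ can set $\hat y=A\hat x$, so the constraint holds exactly.

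Throughout, $0<\epsilon\le1$ and $d\ge12$. Let $m\ge1$ be a public bound on $\|w\|_1$. The optimal rate will be expressed through

$$\Psi=\Psi(d,m,\epsilon)=\begin{cases}m^2,&\epsilon m<\log(ed),\\[2pt] \dfrac m\epsilon\log\dfrac{ed}{\epsilon m},&\log(ed)\le\epsilon m<d,\\[6pt] d/\epsilon^2,&\epsilon m\ge d.\end{cases}\tag{3}$$

Put $\ell_k=\log(ed/k)$, and note that $k\ell_k$ increases on $[1,d]$. Let $k_*$ be the largest integer $k\in[1,d]$ with $k\ell_k\le\epsilon m$, or $0$ if there is none. In the middle range of (3), $k=k_*$ satisfies

$$\frac{m^2}{k}\le6\Psi,\qquad \frac\Psi2\le\frac{k\ell_k^2}{\epsilon^2}\le3\Psi.\tag{4}$$

Indeed, maximality gives $k\ell_k\le\epsilon m\le2k\ell_k$. With $L=\log\frac{ed}{\epsilon m}\ge1$, this yields $L\le\ell_k\le L+\log(2\ell_k)\le L+(\ell_k+1)/2$. Hence $L\le\ell_k\le3L$, and (4) follows.

### B. Differential Privacy

*Definition 1:* Weights $w,w'$ are *adjacent* if $\|w-w'\|_1\le1$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if

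$$\Pr[\mathcal M(w)\in O]\le e^\epsilon\Pr[\mathcal M(w')\in O]+\delta$$

for all adjacent inputs and all events $O$. It is $\epsilon$-DP, or *purely* private, if $\delta=0$.

For inputs $g$ steps apart, iteration gives the same inequality with $e^{g\epsilon}$ and $\delta e^{g\epsilon}/\epsilon$ in place of $e^\epsilon$ and $\delta$. This is group privacy.

*Definition 2:* A function $\Delta$ has *type* $(\Lambda,J)$ if

$$|\Delta(x)-\Delta(x')|\le\sum_i\omega_i\max_{v\in V_i}|\langle v,x-x'\rangle|\quad\text{for all }x,x'\in\mathcal X,$$

where $\omega$ is a probability vector and each $V_i$ consists of at most $J$ vectors of $\ell_1$-norm at most $\Lambda$.

In particular, increments bounded by $\sum_i|\langle v_i,x-x'\rangle|$ with $\sum_i\|v_i\|_1\le\Lambda$ give type $(\Lambda,1)$. Thus $F_{w'}-F_w$ has type $(2\lambda,1)$ for adjacent weights.

### C. Objective Perturbation and Gibbs Sampling

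Objective perturbation adds a random linear term and then minimizes [6], [7]. Laplace and other norm-based noise can be used [8]. Its analysis needs bounded curvature, and smoothing every edge to obtain this produces the term $m/\epsilon$ in Table I.

The exponential mechanism [9] samples from a Gibbs distribution. For strongly convex objectives, it gives approximate privacy even when the losses are unbounded [4], [5], [10]. Our algorithm combines these two methods. Its proof alternates between a point and a linear tilt, a device used for sampling in [11].

### D. Private Graphs and Sparse Gradients

Hsu *et al.* [12] study linear programs with private constraints. Su *et al.* [13] privatize the graphical Lasso, which estimates the graph itself. Noise placed at vertices gives pure edge privacy for minimum cuts and related problems [14]–[16]. Those arguments concern discrete outputs. The example in Section III-A shows that vertex noise alone fails for (1).

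Ghazi *et al.* [17] study losses with sparse gradients. Rates of the shape (3) appear there for mean estimation, while their pure-DP bounds for nonlinear convex losses are polynomially larger. Restricting the domain to limit the effect of noise is a theme of [18].

## III. Differentially Private Sampling With a Laplace Tilt

### A. Laplace-Tilted Sampling

Let $F$ be continuous and $\mu$-strongly convex on $\mathcal X$, and let $s,\beta>0$. Integrals over $\mathcal X$ use Lebesgue measure on its affine hull. Define

$$\pi(b)=\frac{e^{-\|b\|_1/s}}{(2s)^d},\qquad q_b(x)=\frac{e^{-\beta(F(x)-\langle b,x\rangle)}}{Z(b)},\qquad p_F(x)=\int\pi(b)q_b(x)\,db,\tag{5}$$

where $Z(b)$ normalizes $q_b$ on $\mathcal X$. To sample from $p_F$, draw $b\sim\pi$, draw $\hat x\sim q_b$, and discard $b$.

Both random steps are needed. Take $f=\frac\mu2\|x\|^2$ on $\mathbb R^d$ and compare the empty graph with the single edge $\{1,2\}$. If we minimize the tilted objective, the event $x_1=x_2$ has positive probability only when the edge is present. If we sample without a tilt, the density ratio is proportional to $e^{\beta\lambda|x_1-x_2|}$, which is unbounded.

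### B. Key Properties

Fix $x\in\mathcal X$ with $p_F(x)<\infty$, which excludes only a null set. Let $\mathbb E_x$ denote expectation in the following experiment: draw $b$ from the posterior density $\pi(b)q_b(x)/p_F(x)$, and then draw a fresh point $X\sim q_b$. The central fact is Property 2. It says that $X$ stays close to $x$ in every fixed direction, however unlikely $x$ was.

*Property 1 (Linear terms):* For all $v\in\mathbb R^d$,

$$e^{-\|v\|_1/s}p_F(x)\le p_{F+\langle v,\cdot\rangle}(x)\le e^{\|v\|_1/s}p_F(x).$$

*Proof:* The middle term equals $\int\pi(b)q_{b-v}(x)\,db=\int\pi(b+v)q_b(x)\,db$. Also, $|\log\pi(b+v)-\log\pi(b)|\le\|v\|_1/s$. □

*Property 2 (Resampling):* For all $v\in\mathbb R^d$,

$$\mathbb E_x\,e^{\beta\langle v,X-x\rangle}\le\exp\Big(\frac{\beta\|v\|^2}{\mu}+\frac{\|v\|_1}{s}\Big).$$

*Proof:* By the Brascamp–Lieb inequality [19], a density proportional to $e^{-V}$ on a convex set, with $V$ $\kappa$-strongly convex, has covariance at most $I/\kappa$. Therefore

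$$\nabla^2\log Z(b)=\beta^2\,\mathrm{Cov}(q_b)\preceq(\beta/\mu)I,$$

and so $Z(b+v)Z(b-v)\le Z(b)^2e^{\beta\|v\|^2/\mu}$. It follows that

$$q_b(x)\int q_b(u)e^{\beta\langle v,u-x\rangle}du=e^{-\beta(F(x)-\langle b-v,x\rangle)}\frac{Z(b+v)}{Z(b)^2}\le e^{\beta\|v\|^2/\mu}\,q_{b-v}(x).$$

Integrate against $\pi(b)/p_F(x)$ and apply Property 1. □

*Property 3 (Comparison):* If $F+\Delta$ is also continuous and strongly convex on $\mathcal X$, then

$$\frac{p_F(x)}{p_{F+\Delta}(x)}\le\mathbb E_x\,e^{\beta(\Delta(x)-\Delta(X))}.$$

*Proof:* Put $\Gamma(b)=\int q_b(u)e^{\beta(\Delta(x)-\Delta(u))}du$. The Gibbs density of $F+\Delta$ with tilt $b$, evaluated at $x$, is $q_b(x)/\Gamma(b)$. By Jensen's inequality,

$$\frac{p_{F+\Delta}(x)}{p_F(x)}=\mathbb E_x\frac1{\Gamma(b)}\ge\frac1{\mathbb E_x\Gamma(b)}.\qquad\square$$

The last property is standard [20], and we include its proof.

*Property 4 (Sampling error):* Fix $b$ and $x'\in\mathcal X$, and let $\hat x\sim q_b$. Then

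$$\mathbb EF(\hat x)\le F(x')+\mathbb E\langle b,\hat x-x'\rangle+d/\beta.$$

*Proof:* Let $V=F-\langle b,\cdot\rangle$, extended by $+\infty$ outside $\mathcal X$. Translate so that its minimum is $V(0)=0$, and let $d'=\dim\mathcal X$. By convexity,

$$\beta^{d'}\int e^{-\beta V(u)}du=\int e^{-\beta V(u/\beta)}du$$

is nondecreasing in $\beta$. Its logarithmic derivative is $d'/\beta-\mathbb EV(\hat x)$. Hence $\mathbb EV(\hat x)\le d/\beta\le V(x')+d/\beta$. □

### C. An Algorithm for Arbitrary Graphs

Algorithm 1 applies whenever adjacent inputs change the objective by a function of type $(\Lambda,J)$. For (2), we take $\Lambda=2\lambda$ and $J=1$.

> **Algorithm 1: DP-LTS (Laplace-tilted sampling)**
>
> **Input:** a $\mu$-strongly convex objective $F$, and $\epsilon,\Lambda,J$.
>
> 1. Set $s=3\Lambda/\epsilon$ and $\beta=\mu/(s^2\log(2J))$.
> 2. Draw $b\sim\pi$ and then $\hat x\sim q_b$, as in (5).
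>
> **Output:** $\hat x$.

For GC objectives, both of our algorithms first add $\frac\mu2\|x-x_0\|^2$ to $f$. If the SC bound is $C/\mu$, then the choice $\mu=\sqrt{2C}/D$ gives excess objective at most

$$C/\mu+\mu D^2/2=D\sqrt{2C}.\tag{6}$$

### D. An Algorithm for Sparse Graphs

When $\epsilon m<d$, the tilt is too large to act freely in all $d$ directions. However, every subgradient of the penalty has $\ell_1$-norm at most $\rho=2\lambda m$. We use a net of this $\ell_1$-ball to build a small public list of trial solutions, and we sample in their convex hull.

> **Algorithm 2: DP-RLTS (reduced-domain sampling)**, for $\log(ed)\le\epsilon m<d$
>
> **Input:** the objective (2) with $f$ $\mu$-strongly convex, and $\epsilon,m$.
>
> 1. Set $k=k_*$, $s=6\lambda/\epsilon$, $\beta=\mu d/\lambda^2$ and $\tau=64\lambda/(\mu\epsilon)$.
> 2. Let $\mathcal U$ be the set of averages of $k$ vectors, with repetition, from $\{0,\pm\rho\mathbf e_1,\dots,\pm\rho\mathbf e_d\}$. For $u\in\mathcal U$, compute $x_u=\arg\min_{\mathcal X}\{f+\langle u,\cdot\rangle\}$.
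> 3. On $\mathcal C=\operatorname{conv}\{x_u\}$, define
> $$\tilde f(x)=\frac\mu4\|x\|^2+\min_\alpha\sum_u\alpha_u\Big(f(x_u)-\frac\mu4\|x_u\|^2\Big),$$
> where $\alpha$ ranges over probability vectors with $\sum_u\alpha_ux_u=x$.
> 4. Put $\tilde\phi_j(t)=\min_{t'}\{\phi_j(t')+(t-t')^2/(2\tau)\}$ and $h_w(x)=\lambda\sum_jw_j\tilde\phi_j(\langle a_j,x\rangle)$.
> 5. Draw $\hat x$ from (5), with objective $\tilde F_w=\tilde f+h_w$ and domain $\mathcal C$.
>
> **Output:** $\hat x$.

The function $\tilde f$ is public. It is a polyhedral convex function plus a quadratic, so it is continuous and $(\mu/2)$-strongly convex on $\mathcal C$. Since $f-\frac\mu4\|\cdot\|^2$ is convex, we have $\tilde f\ge f$, with equality at every $x_u$.

The Moreau envelopes $\tilde\phi_j$ are convex and 1-Lipschitz. Their derivatives are $(1/\tau)$-Lipschitz, and $\phi_j-\tau/2\le\tilde\phi_j\le\phi_j$.

### E. Privacy Analysis

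*Theorem 1 (Privacy of DP-LTS):* Suppose that all inputs give continuous $\mu$-strongly convex objectives on a common domain, and that adjacent objectives differ by a function of type $(\Lambda,J)$. Then Algorithm 1 is $\epsilon$-DP.

*Proof:* Let $F$ and $F+\Delta$ be adjacent objectives, and put $Y=\beta|\Delta(x)-\Delta(X)|$. Let $t\ge1$. Definition 2, convexity of the exponential and Property 2 give

$$\mathbb E_xe^{tY}\le\sum_i\omega_i\sum_{v\in V_i\cup(-V_i)}\mathbb E_xe^{\beta\langle tv,X-x\rangle}\le2J\exp\Big(\frac{t^2\beta\Lambda^2}\mu+\frac{t\Lambda}s\Big).$$

By Property 3 and $\mathbb E_xe^Y\le(\mathbb E_xe^{tY})^{1/t}$,

$$\log\frac{p_F(x)}{p_{F+\Delta}(x)}\le\frac{\log(2J)}t+\frac{t\beta\Lambda^2}\mu+\frac\Lambda s.$$

Take $t=3\log(2J)/\epsilon\ge1$. Each of the three terms then equals $\epsilon/3$. Integrating over $x$ proves the claim. □

*Theorem 2 (Privacy of DP-RLTS):* Algorithm 2 is $\epsilon$-DP.

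*Proof:* Let $w,w'$ be adjacent. Write $F=\tilde F_w$ and $\Delta=h_{w'}-h_w$, and fix $x\in\mathcal C$. Split $\Delta=\langle v,\cdot\rangle+\Delta_0$ with $v=\nabla\Delta(x)$. Since $\|v\|_1\le2\lambda$, Property 1 gives

$$p_{F+\Delta_0}(x)\le e^{\epsilon/3}p_{F+\Delta}(x).$$

The remainder satisfies

$$|\Delta_0(X)-\Delta_0(x)|\le\frac\lambda{2\tau}\sum_j|w'_j-w_j|\,\langle a_j,X-x\rangle^2.$$

Since $\|w'-w\|_1\le1$, Property 3 and convexity yield

$$\frac{p_F(x)}{p_{F+\Delta_0}(x)}\le\sup_j\ \mathbb E_x\exp\Big(\frac{\beta\lambda}{2\tau}\langle a_j,X-x\rangle^2\Big).$$

Let $\gamma$ be an independent standard normal variable, and put $v_\gamma=\gamma\sqrt{\lambda/(\beta\tau)}\,a_j$. The last expectation equals $\mathbb E_\gamma\mathbb E_xe^{\beta\langle v_\gamma,X-x\rangle}$. By Property 2 with modulus $\mu/2$, it is at most

$$\mathbb E_\gamma\exp\Big(\frac{\epsilon\gamma^2}8+\frac{\epsilon|\gamma|}{24}\Big)\le e^{\epsilon/48}\,\mathbb E_\gamma e^{\epsilon\gamma^2/6}=\frac{e^{\epsilon/48}}{\sqrt{1-\epsilon/3}}\le e^{\epsilon/3}.$$

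Thus $p_F(x)\le e^{2\epsilon/3}p_{F+\Delta}(x)$. □

## IV. Theoretical Guarantees

*Proof Sketch:* By Property 4, the error of either algorithm is governed by the correlation between $b$ and $\hat x$. For DP-LTS, strong convexity bounds this correlation through $\|b\|^2$. For DP-RLTS, only the projections of $b$ on $|\mathcal U|$ fixed directions matter. The lower bound uses instances whose solutions reveal the degree sequence.

### A. Utility Bounds of DP-LTS

*Theorem 3 (DP-LTS for SC and GC Problems):* The excess objective of Algorithm 1 is at most

$$18\,\big(2+\log(2J)\big)\,\frac{\Lambda^2d}{\mu\epsilon^2}.$$

For (2) and every $w\ge0$, it is at most $200\lambda^2d/(\mu\epsilon^2)$ in the SC case and $20\lambda D\sqrt d/\epsilon$ in the GC case.

*Proof:* Let $x^*$ minimize $F$. By Young's inequality and strong convexity,

$$\langle b,\hat x-x^*\rangle\le\frac{\|b\|^2}\mu+\frac\mu4\|\hat x-x^*\|^2\le\frac{\|b\|^2}\mu+\frac12\big(F(\hat x)-F(x^*)\big).$$

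Property 4 with $x'=x^*$ now gives

$$\mathbb E[F(\hat x)-F(x^*)\mid b]\le2\|b\|^2/\mu+2d/\beta.$$

Substitute $\mathbb E\|b\|^2=2ds^2$ and the values of $s$ and $\beta$. The bounds for (2) follow from $\Lambda=2\lambda$, $J=1$ and (6). □

An approximate sampler need not preserve pure privacy. We repair this by mixing with a uniform distribution, a known device [21].

*Proposition 1 (Running Time):* Suppose that $\mathcal X$ has membership and projection oracles and lies between known concentric balls of radii $r$ and $R$. Suppose that $F$ is $G$-Lipschitz and can be evaluated. For any integer $K\ge2$, Algorithm 1 has a $2\epsilon$-DP implementation with additional error at most $5GR\sqrt d/K$. Its expected number of oracle calls and arithmetic operations is polynomial in $d$ and the logarithms of the parameters, including $K$.

*Proof:* We use the following result of [22]. If $V$ is convex and $G'$-Lipschitz on such a body, the density proportional to $e^{-V}$ can be sampled to total variation error $\eta$ at a cost polynomial in $d$, $\log(R/r)$, $\log(2+G'R)$ and $\log(1/\eta)$. We apply it with $G'=\beta(G+\|b\|)$.

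Let $\mathcal G$ be the grid of spacing $R/K$ in the cube circumscribing the outer ball, so that $|\mathcal G|=(2K+1)^d$. Sample with $\eta=\epsilon/(4K|\mathcal G|)$ and round to $\mathcal G$. With probability $1/K$, replace the result by a uniform point of $\mathcal G$. Finally, project onto $\mathcal X$.

With exact sampling, the law of the grid point is $\epsilon$-DP and gives every point mass at least $1/(K|\mathcal G|)$. Approximate sampling therefore changes each mass by a factor in $[1-\epsilon/4,\,1+\epsilon/4]$. Since $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$, the implementation is $2\epsilon$-DP. Its additional error is at most $GR(\sqrt d/K+2/K+2\eta)$. □

### B. Utility Bounds of DP-RLTS

In this subsection $k=k_*$. Let $x^\circ$ minimize $f+h_w$ on $\mathcal X$, and let $H$ be the minimum value. Define

$$M(b)=\max_{u\in\mathcal U}\frac{|\langle b,x_u-x^\circ\rangle|}{\|x_u-x^\circ\|},\qquad\text{with }0/0=0.$$

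*Lemma 1 (The Reduced Problem):* If $\|w\|_1\le m$, then

(a) $\displaystyle\min_{\mathcal C}\tilde F_w\le H+\frac{\rho^2}{2\mu k}$;

(b) $\displaystyle\langle b,x-x^\circ\rangle\le\frac{2M(b)^2}\mu+\frac12\big(\tilde F_w(x)-H\big)$ for all $x\in\mathcal C$ and $b\in\mathbb R^d$.

*Proof:* (a) Let $\tilde x$ minimize $\tilde F_w$ on $\mathcal C$, and put $z=\nabla h_w(\tilde x)$. Then $\|z\|_1\le\rho$, and $\tilde x$ minimizes $\tilde f+\langle z,\cdot\rangle$ on $\mathcal C$.

We use Maurey's argument [23]. The vector $z$ is the mean of a random element of $\{0,\pm\rho\mathbf e_i\}$. An average of $k$ independent copies has mean squared error at most $\rho^2/k$. Hence some $u\in\mathcal U$ has $\|z-u\|^2\le\rho^2/k$.

On $\mathcal X$, the function $f+\langle z,\cdot\rangle$ is $\mu$-strongly convex and has subgradient $z-u$ at $x_u$. Therefore

$$\tilde f(\tilde x)+\langle z,\tilde x\rangle\le f(x_u)+\langle z,x_u\rangle\le f(x^\circ)+\langle z,x^\circ\rangle+\frac{\rho^2}{2\mu k}.$$

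Adding the convexity inequality $h_w(\tilde x)-\langle z,\tilde x\rangle\le h_w(x^\circ)-\langle z,x^\circ\rangle$ proves (a).

(b) Let $\alpha$ attain the minimum defining $\tilde f(x)$, and put $S=\sum_u\alpha_u\|x_u-x^\circ\|^2$. Since $x$ is the mean of the $x_u$ under $\alpha$,

$$\tilde f(x)=\sum_u\alpha_u\Big(f(x_u)-\frac\mu4\|x_u-x\|^2\Big)\ge\sum_u\alpha_uf(x_u)-\frac\mu4S.$$

With $z^\circ=\nabla h_w(x^\circ)$, optimality of $x^\circ$ gives

$$f(x_u)\ge f(x^\circ)-\langle z^\circ,x_u-x^\circ\rangle+\frac\mu2\|x_u-x^\circ\|^2.$$

Also, $h_w(x)\ge h_w(x^\circ)+\langle z^\circ,x-x^\circ\rangle$. Together these yield $\tilde F_w(x)-H\ge\mu S/4$. Finally,

$$\langle b,x-x^\circ\rangle\le M(b)\sqrt S\le2M(b)^2/\mu+\mu S/8.\qquad\square$$

*Lemma 2 (Effective Size of the Tilt):* $\mathbb EM(b)^2\le52\,s^2k\ell_k^2$.

*Proof:* We have $|\mathcal U|\le\binom{2d+k}{k}\le(3ed/k)^k$, so $\log(\sqrt2\,|\mathcal U|)\le3k\ell_k$.

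Write the Laplace coordinates as $b_i=s\sqrt{2T_i}\,\gamma_i$, with independent standard exponential variables $T_i$ and standard normal variables $\gamma_i$. Split $b=b'+b''$, where $b'$ keeps the coordinates with $T_i\le\ell_k$. Then

$$\mathbb EM(b'')^2\le\mathbb E\|b''\|^2=2s^2d(1+\ell_k)e^{-\ell_k}\le2s^2k\ell_k.$$

Given $T$, the projection of $b'$ on a unit vector is a centered Gaussian variable $W$ of variance at most $\sigma^2=2s^2\ell_k$. Thus $\mathbb Ee^{W^2/(4\sigma^2)}\le\sqrt2$. Summing over the directions and using Jensen's inequality gives

$$\mathbb EM(b')^2\le4\sigma^2\log(\sqrt2\,|\mathcal U|)\le24s^2k\ell_k^2.$$

The claim follows from $M(b)^2\le2M(b')^2+2M(b'')^2$. □

*Theorem 4 (DP-RLTS for SC and GC Problems):* Let $\log(ed)\le\epsilon m<d$ and $\|w\|_1\le m$. Algorithm 2 has excess objective $O(\lambda^2\Psi/\mu)$ in the SC case and $O(\lambda D\sqrt\Psi)$ in the GC case.

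*Proof:* Apply Property 4 to $\tilde F_w$ with $x'=\tilde x$. Since $\mathbb Eb=0$, we have $\mathbb E\langle b,\hat x-\tilde x\rangle=\mathbb E\langle b,\hat x-x^\circ\rangle$. Lemma 1 then gives

$$\mathbb E\tilde F_w(\hat x)-H\le\frac{\rho^2}{\mu k}+\frac{4\,\mathbb EM(b)^2}\mu+\frac{2d}\beta.$$

Moreover, $F_w\le\tilde F_w+\lambda m\tau/2$ on $\mathcal C$, and $\min F_w\ge H$. By Lemma 2, the excess objective is at most

$$\frac{\lambda^2}\mu\Big(\frac{4m^2}k+\frac{7488\,k\ell_k^2}{\epsilon^2}+2+\frac{32m}\epsilon\Big).$$

This is $O(\lambda^2\Psi/\mu)$ by (4) and $1\le m/\epsilon\le\Psi$. The GC bound follows from (6). □

*Remark 1:* Algorithm 2 solves up to $e^{3\epsilon m}$ public convex problems, so it does not run in polynomial time in general.

*Remark 2:* When $\epsilon m<\log(ed)$, one can ignore $w$ and output the minimizer of $f$. The penalty is $\rho$-Lipschitz, so the excess objective is at most $\max_{t\ge0}(\rho t-\mu t^2/2)=2\lambda^2m^2/\mu$.

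### C. Lower Bounds

*Theorem 5:* There is a universal $c>0$ with the following property. For all $d,m,\epsilon,\lambda,\mu,D$ as above, there are public SC and GC instances $(f,\mathcal X)$ of (1) on which every $(\epsilon,\delta)$-DP mechanism with $\delta\le\epsilon/d$ has excess objective at least

$$c\lambda^2\Psi/\mu\qquad\text{and}\qquad c\lambda D\sqrt\Psi,$$

respectively, for some graph of total weight at most $m$. If $\epsilon m\ge d$, it suffices that $\delta\le\epsilon/24$. If $\epsilon d\ge2\log d$, the graph can be taken simple and unweighted.

*Proof:* **Parameters.** Set

$$k=\max\big\{1,\min\{k_*,\lfloor d/12\rfloor\}\big\},\qquad \nu=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad g=\Big\lfloor\min\Big\{\frac mk,\frac{\log(\nu/2)}\epsilon\Big\}\Big\rfloor.$$

Then $\nu\ge6$ and $k\le m$, so $g\ge1$. From $d/k\le7\nu/3$ we get $\ell_k\le4\log(\nu/2)$. Hence

$$kg^2\ge\frac1{64}\min\Big\{\frac{m^2}k,\frac{k\ell_k^2}{\epsilon^2}\Big\}\ge\frac{\Psi}{64\cdot48}.\tag{7}$$

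To check the last step, note that the minimum equals $m^2=\Psi$ if $k_*=0$. Otherwise $k_*/24\le k\le k_*$, and the minimum equals $k\ell_k^2/\epsilon^2$. This is at least $\Psi/48$, by (4) in the middle range and by $k_*=d$ in the last range.

Either hypothesis on $\delta$ implies $\delta\le\epsilon/(2\nu)$, because $\nu\le d/2$ always and $\nu\le12$ when $\epsilon m\ge d$.

**Graphs.** Form $k$ blocks of $\nu$ *free* vertices, and call the remaining vertices *anchors*. In each block, independently choose one vertex uniformly at random and join it to the anchors with total weight $g$. The graph has total weight $kg\le m$. If $\epsilon d\ge2\log d$, then $g\le d/2$ and we can use $g$ distinct unit edges. Let $\theta\in\mathbb R^{k\nu}$ list the weighted degrees of the free vertices, so that $\|\theta\|=g\sqrt k$.

**Estimating the degrees.** Let $\hat\theta$ be any $(\epsilon,\delta)$-DP estimate. In each block, guess the chosen vertex to be the one where $\hat\theta$ is largest.

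Fix the choices in all blocks but one, and compare with the graph in which that block has no edges. It is $g$ steps away. Group privacy, averaged over the $\nu$ choices, bounds the probability of a correct guess by

$$e^{g\epsilon}(1/\nu+\delta/\epsilon)\le3/4.$$

A wrong guess forces squared error at least $g^2/2$ in that block. Therefore

$$\mathbb E\|\hat\theta-\theta\|^2\ge kg^2/8.\tag{8}$$

**Reductions.** In both instances, $\mathcal X$ fixes the anchor coordinates at zero and keeps the free coordinates nonnegative. Writing $x$ for the free coordinates, the penalty equals $\lambda\langle\theta,x\rangle$.

For the SC case, take the nonnegative orthant and $f(x)=\frac\mu2\|x-(\lambda g/\mu)\mathbf 1\|^2$. The unconstrained minimizer $(\lambda/\mu)(g\mathbf 1-\theta)$ is feasible. With $\hat\theta=g\mathbf 1-\mu\hat x/\lambda$, the objective gap equals $\lambda^2\|\hat\theta-\theta\|^2/(2\mu)$.

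For the GC case, take $f=0$ on the ball $\{D(\mathbf 1-v):\|v\|\le1\}$. Write $\hat x=D(\mathbf 1-\hat v)$ and set $\hat\theta=g\sqrt k\,\hat v$. The objective gap is

$$\lambda D\big(\|\theta\|-\langle\theta,\hat v\rangle\big)\ge\frac{\lambda D\,\|\hat\theta-\theta\|^2}{2g\sqrt k}.$$

Both claims now follow from (7) and (8). □

Theorems 1–5, Remark 2 and (6) answer the question of Section I-A.

*Corollary 1 (Minimax Rates):* Over graphs of total weight at most $m$, and for the worst public instance, the optimal excess objective of (1) under $\epsilon$-DP is

$$\Theta\big(\lambda^2\Psi/\mu\big)\ \text{ in the SC case},\qquad\Theta\big(\lambda D\sqrt\Psi\big)\ \text{ in the GC case}.$$

For $m\ge d/\epsilon$, the rates are unchanged under $(\epsilon,\delta)$-DP for every $\delta\le\epsilon/24$.

## V. Applications

The results of this paper are theoretical, and we report no experiments. This section gives two consequences in which the training records are private. Here data sets of size $n$ are adjacent if they differ in one record.

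### A. Graph-Guided Logistic Regression With a Learned Graph

Consider the model of [1], with labels absorbed into the feature vectors $z_i$:

$$F(x)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\langle z_i,x\rangle}\big)+\frac\mu2\|x\|^2+\lambda\|x\|_1+\lambda\sum_{j<j'}w_{jj'}|x_j-x_{j'}|.$$

*Corollary 2:* Suppose that $\|z_i\|_1\le l_1$ and that $w$ is computed from the same records. Suppose that replacing one record changes $w$ by at most $\varsigma$ in $\ell_1$-norm. Then Algorithm 1 with $\Lambda=2l_1/n+2\lambda\varsigma$ and $J=1$ is $\epsilon$-DP for records, and its excess objective is at most

$$\frac{200\,d}{\mu\epsilon^2}\Big(\frac{l_1}n+\lambda\varsigma\Big)^2.$$

*Proof:* The logistic loss is 1-Lipschitz in $\langle z_i,x\rangle$, so adjacent objectives differ by a function of type $(\Lambda,1)$. Apply Theorems 1 and 3. □

For example, the thresholded weights $w_{jj'}=\big(|\frac1n\sum_iz_{ij}z_{ij'}|-t\big)_+$ have $\varsigma\le l_1^2/n$. If $\lambda l_1\le1$, learning this graph increases the bound by a factor of at most four. We do not claim a small $\varsigma$ for the graphical Lasso support used in [1].

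### B. Linear Models and Sparse Gradients

Empirical risk minimization with convex 1-Lipschitz losses of $\langle z_i,x\rangle$ and $\|z_i\|_1\le l_1$ is the case $m=n$, $\lambda=l_1/(2n)$ of (2). Replacing a record takes two adjacency steps. The GC excess risk under pure DP is therefore

$$O\Big(\frac{l_1D}n\sqrt{\Psi(d,n,\epsilon/2)}\Big),$$

with no smoothness assumption and any convex constraint set. In high dimension this decays as $(\epsilon n)^{-1/2}$, up to a logarithm. The pure-DP optimization bounds of [17] decay as $(\epsilon n)^{-1/3}$.

Now consider arbitrary convex losses that have, at every point, a subgradient of norm at most $l$ with at most $\kappa$ nonzero entries. Such losses are $\sqrt\kappa\,l$-Lipschitz for $\|\cdot\|_\infty$, so adjacent objectives differ by a function of type $(2\sqrt\kappa\,l/n,\ d)$. Theorems 1 and 3, with (6), give $\epsilon$-DP and GC excess risk

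$$O\Big(\frac{lD\sqrt{\kappa d\log d}}{\epsilon n}\Big).$$

This improves the generic bound $O(lDd/(\epsilon n))$ whenever $\kappa=o(d/\log d)$.

## VI. Conclusion and Future Work

We determined the cost of hiding the graph in the graph-guided fused Lasso at every edge density. On dense graphs, a Laplace tilt followed by one Gibbs sample attains the optimal rate under pure privacy in polynomial time. Two questions remain open. One is whether the optimal rate for sparse graphs can be attained in polynomial time. The other is whether a method with the cheap iterations of stochastic ADMM can replace the sampler.

## References

[1] Y. Liu, J. Geng, F. Shang, W. An, H. Liu, Q. Zhu, and W. Feng, "Laplacian smoothing stochastic ADMMs with differential privacy guarantees," *IEEE Trans. Inf. Forensics Security*, vol. 17, 2022.

[2] S. Kim, K.-A. Sohn, and E. P. Xing, "A multivariate regression approach to association analysis of a quantitative trait network," *Bioinformatics*, vol. 25, 2009.

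[3] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *Proc. FOCS*, 2014.

[4] S. Gopi, Y. T. Lee, and D. Liu, "Private convex optimization via exponential mechanism," in *Proc. COLT*, 2022.

[5] A. Ganesh, A. Thakurta, and J. Upadhyay, "Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets," in *Proc. COLT*, 2023.

[6] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[7] D. Kifer, A. Smith, and A. Thakurta, "Private convex empirical risk minimization and high-dimensional regression," in *Proc. COLT*, 2012.

[8] J. Awan and A. Slavković, "Structure and sensitivity in differential privacy: Comparing K-norm mechanisms," *J. Amer. Statist. Assoc.*, vol. 116, 2021.

[9] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

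[10] K. Minami, H. Arai, I. Sato, and H. Nakagawa, "Differential privacy without sensitivity," in *Proc. NIPS*, 2016.

[11] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian, "Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler," in *Proc. COLT*, 2023.

[12] J. Hsu, A. Roth, T. Roughgarden, and J. Ullman, "Privately solving linear programs," in *Proc. ICALP*, 2014.

[13] W. Su, X. Guo, and H. Zhang, "Differentially private precision matrix estimation," *arXiv:1909.02750*.

[14] M. Dalirrooyfard, S. Mitrović, and Y. Nevmyvaka, "Nearly tight bounds for differentially private multiway cut," in *Proc. NeurIPS*, 2023.

[15] R. Chandra, M. Dinitz, C. Fan, and Z. Zou, "Differentially private algorithms for graph cuts: A shifting mechanism approach and more," *arXiv:2407.06911*.

[16] "The hardness of private release via witness recovery," *arXiv:2612.44335*.

[17] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, and P. Manurangsi, "Differentially private optimization with sparse gradients," in *Proc. NeurIPS*, 2024.

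[18] K. Talwar, A. Thakurta, and L. Zhang, "Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry," *arXiv:1411.5417*.

[19] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[20] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, vol. 31, 2006.

[21] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," preprint, 2025.

[22] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," in *Proc. FOCS*, 2006.

[23] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
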